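# Exact recovery from adaptive Gibbs samples: how far the threshold of the Stochastic Ising Block Model can be lowered

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the stochastic block model with two equal communities and edge probabilities $a\log(n)/n$ and $b\log(n)/n$, where $\sqrt a-\sqrt b>\sqrt2$. In Ye's Stochastic Ising Block Model (SIBM), the graph is hidden and one observes a constant number $m$ of Ising samples with constant coupling $\beta$. Ye showed that, with enough repulsion between non-neighbors, the threshold for exact recovery is $\lfloor\frac{m+1}2\rfloor\beta=\beta^*$ for an explicit $\beta^*(a,b)$.

We determine how far this threshold can be lowered by redesigning the model. Each sample may come from any Gibbs measure on any finite set, chosen adaptively with knowledge of the parameters, provided that one edge changes the Hamiltonian by at most $\beta+o(1)$. For every $m$, the optimal threshold is $T_m\beta=\beta^*$, where $T_1,T_2,T_3,T_4,\ldots=1,\frac32,2,\frac{18}7,\ldots$ is given by a recursion on plane curves. Below this threshold, every scheme succeeds with probability $o(1)$. Ye's threshold is therefore optimal exactly for $m=1$ and $m=3$. Ye's sample size $m^*$ can be reduced by $\frac14\log m^*+O(1)$ and no more. Up to the $O(1)$ term, this saving is attained by adding adaptive external fields to the Ising model.

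## I. Introduction

In the two-community stochastic block model (SBM), a hidden balanced labeling $X\in\{\pm1\}^n$ generates a random graph $G$. Pairs with equal labels are joined with probability $a\log(n)/n$, and other pairs with probability $b\log(n)/n$. The threshold for recovering $\pm X$ exactly from $G$ is $\sqrt a-\sqrt b=\sqrt2$ [ABH16, MNS16].

Ye [Ye20] studied what happens above this threshold when $G$ is hidden as well. In the SIBM, the observer receives $m$ independent samples from an Ising model on $G$, with coupling $\beta$ on edges and $-\alpha\log(n)/n$ on non-edges. For $\alpha>b\beta$, majority vote recovers $\pm X$ if $\lfloor\frac{m+1}2\rfloor\beta>\beta^*$, and no algorithm does if the inequality is reversed. Thus $m^*=2\lfloor\beta^*/\beta\rfloor+1$ samples suffice.

That converse concerns one Hamiltonian, and the Hamiltonian was itself a design choice: the non-edge term was added to make the samples informative. In Ye's interpretation, the samples are polls of a social network. A pollster has no control over how strongly friends influence each other. The pollster can, however, offer more answers, ask leading questions, and adapt each poll to the earlier ones. How much can this gain?

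We fix the influence $\beta$ of a single edge and leave everything else free. The resulting class contains Ising and Potts models with arbitrary external fields, as well as nonlocal Hamiltonians. For constant $m$ and $\beta$, we show that the best threshold in this class is $T_m\beta=\beta^*$.

| $m$ | 1 | 2 | 3 | 4 | large $m$ |
|---|---|---|---|---|---|
| SIBM: $\lfloor\frac{m+1}2\rfloor$ | 1 | 1 | 2 | 2 | $\frac m2+O(1)$ |
| Optimum: $T_m$ | 1 | $\frac32$ | 2 | $\frac{18}7$ | $\frac m2+\frac18\log m+O(1)$ |

The scheme that attains $T_m$ is nonlocal, and we do not claim that it is efficient. A second scheme comes within $O(1)$ samples of it. That scheme only adds to Ye's model a field at each vertex that depends on the vertex's own earlier spins. Both schemes are adaptive and use the parameters $a,b,\beta$.

**Related works:** The closest work is [Ye20]. A version with more communities appears in [ZYH21], and a mean-field Ising blockmodel without a random graph in [BRS19]. Each of these treats one parametric family of Hamiltonians.

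A Gibbs measure with a Lipschitz Hamiltonian is an exponential mechanism [MT07], and it has the bounded range property of [DR19]. Dong, Durfee and Rogers [DDR20] analyzed compositions of such mechanisms on two fixed inputs. They reduced the problem to a recursion over biased binary responses and showed that adaptivity strictly increases the privacy loss. Our curves are a large-deviation counterpart of their recursion.

Exact recovery involves polynomially many ambiguous vertices at once, so our converse requires a direct product theorem. Product bounds for pure differential privacy, such as that of [SNJ23], would give $2m$ in place of $T_m$. Exponential mechanisms have also been used for private community detection [SNVT22, KZ26], where the constraint is different from ours.

We borrow four techniques:

- Bounding the number of wrongly labeled neighbors of a vertex, as in [MNS16, Ye20].
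- Lipschitz extension from typical graphs [McS34, KNRS13].
- Conditionally independent copies [ZY98].
- Density restoration [GPW17].

**Organization of the paper:** Section II states the results and Section III outlines the proofs. Sections IV and V collect facts about the graph and about $T_m$. Sections VI and VII give the two schemes, and Section VIII proves the converse. Section IX lists open questions.

## II. Problem setup and main results

Throughout, $n$ is even, $L=\log n$, and $a>b>0$ are constants with $\sqrt a-\sqrt b>\sqrt2$. The parameters $m,\alpha,\beta$ do not depend on $n$. We write $\operatorname{dist}$ for Hamming distance and $d(G,G')=|E(G)\triangle E(G')|$.

**Definition 1 (SBM).** The labeling $X$ is uniform among the balanced vectors of $\{\pm1\}^n$, meaning those with sum zero. Given $X$, the pairs $\{i,j\}$ are edges of $G$ independently, with probability $aL/n$ if $X_i=X_j$ and $bL/n$ otherwise.

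As in [Ye20], put
$$g(\gamma)=\frac{be^{2\gamma}+ae^{-2\gamma}}2-\frac{a+b}2+1 .$$
This function is strictly convex, with $g(0)=1$, $g'(0)=b-a$ and minimum value $1-(\sqrt a-\sqrt b)^2/2<0$. Let $\beta^*$ be its smaller root, so that $g'(\beta^*)<0$. Put
$$T=\beta^*/\beta,\qquad m^*=2\lfloor T\rfloor+1 .$$

**Definition 2 (Ising model with fields).** For $f\in\mathbb R^n$, this is the law on $\{\pm1\}^n$ given by
$$\Pr(\sigma)\propto\exp\Big(\beta\sum_{\{i,j\}\in E(G)}\sigma_i\sigma_j-\frac{\alpha L}n\sum_{\{i,j\}\notin E(G)}\sigma_i\sigma_j+\sum_if_i\sigma_i\Big).\tag{1}$$

The SIBM consists of $m$ independent samples with $f=0$. By [Ye20, Theorem 1], if $\alpha>b\beta$ and $m\ge m^*$, then $\pm X$ can be recovered from them in $O(n)$ time with probability $1-o(1)$.

**Definition 3 (Gibbs scheme).** An $m$-sample Gibbs scheme with coupling $\beta$ runs for $m$ rounds on the same hidden graph $G$. In each round it selects, as a function of the earlier samples, a finite set $\Omega$ and a real function $H$ satisfying
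$$|H(G',\omega)-H(G'',\omega)|\le\beta_n\,d(G',G'')\tag{2}$$
for all $\omega\in\Omega$ and all graphs $G',G''$ on $[n]$. Here $\beta_n$ is a fixed sequence tending to $\beta$. The next sample is $\omega$ with probability proportional to $e^{H(G,\omega)}$. The scheme *achieves exact recovery* if some function of the samples equals $X$ or $-X$ with probability $1-o(1)$.

The model (1) satisfies (2) with $\beta_n=\beta+\alpha L/n$, whatever the fields are.

**Main Problem:** *For which $m$ and $\beta$ does some $m$-sample Gibbs scheme with coupling $\beta$ achieve exact recovery?*

**Definition 4 (The constants $T_m$).** Let $\mathcal C_0$ be the boundary of the quadrant $[0,\infty)^2$. Let $\mathcal C_{m+1}$ be the set of points $(p,q)$ for which there are $x,y\ge0$ with
$$x+y=2,\qquad(p-x,q)\in\mathcal C_m,\qquad(p,q-y)\in\mathcal C_m .$$
By Lemma 2 below, $\mathcal C_m$ meets the diagonal in exactly one point. We denote it by $(T_m,T_m)$.

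**Theorem 1.** *Let $\sqrt a-\sqrt b>\sqrt2$, and fix $m\ge1$ and $\beta>0$.*

*(i) If $T_m\beta>\beta^*$, then some $m$-sample Gibbs scheme with coupling $\beta$ achieves exact recovery.*

*(ii) If $T_m\beta<\beta^*$, then for every such scheme and every decoder, the probability of outputting $\pm X$ is $o(1)$.*

We make no claim about the boundary case $T_m\beta=\beta^*$.

**Theorem 2.** *Let $\sqrt a-\sqrt b>\sqrt2$. There is a constant $C_0=C_0(a,b)$ with the following property. If $0<\beta\le\beta^*$, $\alpha>b\beta$ and*
$$m\ge2T-\tfrac14\log T+C_0,$$
*then exact recovery is achieved by $m$ samples of (1) in which each $f_i$ is a function of the earlier spins of vertex $i$. The fields and the output are computed in $O(n)$ time.*

**Corollary 1.** *Let $m_{\rm opt}$ be the least number of samples with which some Gibbs scheme with coupling $\beta$ achieves exact recovery. For $\sqrt a-\sqrt b>\sqrt2$ and all $\beta>0$,*
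$$m^*-\tfrac14\log m^*-2\ \le\ m_{\rm opt}\ \le\ m^*-\tfrac14\log m^*+O_{a,b}(1).$$
*Moreover, $T_m=\frac m2+\frac18\log m+O(1)$, and $T_m=\lfloor\frac{m+1}2\rfloor$ if and only if $m\in\{1,3\}$.*

*Proof.* Ye's theorem gives $m_{\rm opt}\le m^*\le2T+1$. Theorem 1(ii) and Lemma 3 below give $2T\le m_{\rm opt}+1+\frac14\log m_{\rm opt}$. Together these yield the lower bound. The upper bound follows from Theorem 2 when $T\ge1$, and from $m^*=1$ otherwise.

Theorems 1(ii) and 2 also show that $T_m\ge T$ whenever $T\ge1$ and $2T-\frac14\log T+C_0\le m$. Hence $T_m\ge\frac m2+\frac18\log m-O(1)$. The remaining claims follow from Lemma 3. ∎

## III. Sketch of the proof

This section is informal and is not used later.

### A. Where does $T_m$ come from?

The margin of a vertex is its number of neighbors with the same label minus its number of neighbors with the opposite label. The critical margin is $t^*L$, where $t^*=-g'(\beta^*)/2$. Put $K=n^{2\beta t^*}$. About $K^T$ vertices have this margin, and each takes the wrong spin with probability about $1/K$. A field changes the error probabilities in the two communities to $K^{-x}$ and $K^{-y}$, where $x+y=2$.

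Group these vertices by their past spins. Give a group the state $(p,q)$ if it has $K^p$ vertices of label $+1$ and $K^q$ of label $-1$. One more sample splits it into groups with states $(p-x,q)$ and $(p,q-y)$. A group is pure once one of its exponents is negative. So $\mathcal C_m$ bounds the states that can be purified in $m$ rounds, and the initial state is $(T,T)$.

### B. The two schemes

A scheme must handle all margins at once. With binary spins we do this at a cost of $O(1)$ samples, choosing the fields by a martingale argument. To avoid this cost, we let each vertex report a noisy version of its signed margin. The margins are modified so that an edge is charged to only one of its endpoints.

### C. The converse

Comparing two graphs bounds only the expected number of errors. A general Hamiltonian might confine all errors to a rare event, for instance by revealing parities of the labels. We therefore track a random tuple of vertices that remains unpredictable. In each round we double the tuple by a symmetric resampling, which controls the partition function. We then discard the entries that the new sample has made too predictable. At least one entry survives each round, and a survivor after $m$ rounds contradicts exact recovery.

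## IV. Weak vertices are rare and scattered

Let $A$ be the adjacency matrix of $G$. Put $M_i=\sum_jA_{ij}X_j$, and let $D_i=X_iM_i$ be the margin of $i$. Put
$$\bar t=\frac{a-b}2,\qquad t_0=\frac1{2\beta^*},\qquad\epsilon=\frac{\bar t-t_0}5 .$$
Strict convexity gives $0=g(\beta^*)>1-2\bar t\beta^*$, so $\epsilon>0$.

A vertex is *weak* if $D_i<(t_0+4\epsilon)L$. Given constants $c,C>0$, a set of vertices is *thin* if it has at most $n^{1-c}$ elements and every vertex has at most $C$ neighbors in it. A pair $(X,G)$ with $X$ balanced is *regular* if:

- **(R1)** all margins are at least $cL$ and all degrees are at most $CL$;
- **(R2)** the set of weak vertices is thin;
- **(R3)** $\|A-\mathbb E[A\mid X]\|\le C\sqrt L$.

Regularity is invariant under $X\mapsto-X$. By (R3), the number $e_G(J)$ of edges inside any set $J$ satisfies
$$2e_G(J)\le C\sqrt L\,|J|+aL|J|^2/n.\tag{3}$$

**Lemma 1.** *For suitable $c$ and $C$, the SBM pair is regular with probability $1-o(1)$. For each fixed $\gamma\ge0$, with probability $1-o(1)$,*
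$$\sum_ie^{-2\gamma D_i}\le L\,n^{g(\gamma)}.\tag{4}$$

The proof is in Appendix A.

## V. The curves $\mathcal C_m$ and the bound $T_m\le\frac{m+1}2+\frac18\log m$

Given triples $(\phi_1,u_1,v_1)$ and $(\phi_2,u_2,v_2)$ with $0\le\phi_1\le\phi_2\le1$, define their *combination* $(\phi,u,v)$ by
$$\phi=\frac{\phi_2}{\phi_2+1-\phi_1},\qquad u=\phi_2(u_1+2)+(1-\phi_2)u_2,\qquad v=(1-\phi_1)(v_2+2)+\phi_1v_1.\tag{5}$$
In the next lemma, $u$ and $v$ describe where a tangent line to $\mathcal C_m$ meets the axes.

**Lemma 2.** *The set $\mathcal C_m$ is a polygonal curve in $[0,\infty)^2$, symmetric about the diagonal and parametrized by $w=q-p\in\mathbb R$. Its right derivative is $(-\phi(w),1-\phi(w))$, where $\phi$ is nonincreasing with values in $[0,1]$. There are step functions $u,v\ge0$ such that the triples $(\phi(w),u(w),v(w))$, called the triples of level $m$, have the following properties.*

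*(a) At every point of the curve, $(1-\phi)p+\phi q=(1-\phi)u=\phi v$.*

*(b) If $w_2\le w_1\le w_2+2$, then $v(w_1)-v(w_2)$ and $u(w_2)-u(w_1)$ lie in $[0,2]$.*

*(c) Every triple of level $m+1$ is the combination of the level-$m$ triples at some parameters $w_1$ and $w_2=w_1-2$.*

*(d) For $w_1$ slightly below $1$ and $w_2=-w_1$, the level-$m$ triples satisfy $u_1=v_2$, and their combination is $(\frac12,2T_{m+1},2T_{m+1})$.*

*Proof.* For $m=0$, take $\phi(w)=\mathbb 1[w<0]$ and $u=v=0$. Suppose that level $m$ has been constructed.

The points $(p-x,q)$ and $(p,q-y)$ in Definition 4 have parameters that differ by $2$. Hence $\mathcal C_{m+1}$ consists of the points $(p(w-1),q(w+1))$ for $w\in\mathbb R$. Use the subscripts $1$ and $2$ for values at $w+1$ and $w-1$, respectively.

The new parameter $q(w+1)-p(w-1)$ has right derivative $\phi_2+1-\phi_1\ge1$ in $w$. So it parametrizes $\mathcal C_{m+1}$, and the new direction is given by $\phi$ in (5). This is nonincreasing, since it is a nondecreasing function of $\phi_1$ and $\phi_2$. Define the new $u$ and $v$ by (5) as well. This gives (c).

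By (a) at level $m$,
$$u=\phi_2(2+u_1+v_2),\qquad v=(1-\phi_1)(2+u_1+v_2),\tag{6}$$
and
$$(1-\phi_1)(p-x)+\phi_1q=(1-\phi_1)u_1,\qquad(1-\phi_2)p+\phi_2(q-y)=\phi_2v_2 .$$
Multiply the last two equations by $\phi_2$ and $1-\phi_1$, respectively, and add them. Since $x+y=2$,
$$(1-\phi_1)p+\phi_2q=\phi_2(1-\phi_1)(2+u_1+v_2).\tag{7}$$
Equations (6) and (7) give (a) at level $m+1$.

For (b), the new value $v^+(w)$ is an average of $v_1$ and $v_2+2\ge v_1$. Both numbers are nondecreasing in $w$, and so is the weight on the larger one. Hence $v^+$ is nondecreasing. If two new parameters differ by at most $2$, then so do the corresponding $w\le w'$. In that case
$$v^+(w')\le v(w'-1)+2\le v(w+1)+2\le v^+(w)+2 .$$
The argument for $u$ is symmetric.

For (d), induction gives $\phi(-w)=1-\phi(w)$ and $u(-w)=v(w)$ outside a finite set. So $u_1=v_2$, and the combination has $\phi=\frac12$. For $w_1$ close to $1$, the two lines in (a) pass through the points of $\mathcal C_m$ with parameters $\pm1$. These points are $(T_{m+1}-1,T_{m+1})$ and its mirror image. Thus (6) and (7) hold with $p=q=T_{m+1}$, and they give $u=v=2T_{m+1}$. ∎

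**Lemma 3.** *We have $(T_1,T_2,T_3,T_4)=(1,\frac32,2,\frac{18}7)$. For all $m\ge1$,*
$$T_{m+1}\ge T_m+\tfrac12,\qquad T_m\le\tfrac{m+1}2+\tfrac18\log m .$$

*Proof.* The parametrization above gives the following corners with $q\ge p$:

- $\mathcal C_1$: $(0,2)$.
- $\mathcal C_2$: $(0,4)$ and $(1,2)$.
- $\mathcal C_3$: $(0,6)$, $(\frac23,4)$, $(1,\frac{10}3)$ and $(2,2)$.

The stated values follow, because $T_{m+1}$ is the value of $q$ on $\mathcal C_m$ at $w=1$. Along $\mathcal C_m$, the sum $p+q$ is an even convex function of $w$. Hence $2T_{m+1}-1\ge2T_m$.

Let $\varrho_0=1$ and $\varrho_{m+1}=\varrho_m+1/\varrho_m$. We claim that $\sqrt p+\sqrt q\le\varrho_m$ at all points of $\mathcal C_m$ with $p,q>0$. This is vacuous for $m=0$. For such a point of $\mathcal C_{m+1}$, induction gives
$$p-x\le(\varrho_m-\sqrt q)^2,\qquad q-y\le(\varrho_m-\sqrt p)^2,$$
where each inequality is trivial if its left side is zero. Adding them gives $\sqrt p+\sqrt q\le\varrho_m+1/\varrho_m$, which proves the claim.

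Finally, $\varrho_1^2=4$ and $\varrho_{k+1}^2=\varrho_k^2+2+\varrho_k^{-2}$, so $\varrho_k^2\ge2k+2$ for $k\ge1$. Therefore
$$4T_m\le\varrho_m^2\le2m+2+\sum_{k=1}^{m-1}\frac1{2k+2}\le2m+2+\tfrac12\log m .\qquad∎$$

## VI. Exact recovery with external fields when $m\ge2T-\frac14\log T+C_0$

A *field rule* is a real function $h$ on the words of length less than $m$ over $\{+,-\}$. It does not depend on $n$, and it vanishes on constant words, including the empty word. The first sample has no field. Sample $k\ge2$ has the fields
$$f_i=\sigma_i^{(1)}+\tfrac L2\,h\big(\sigma_i^{(1)}\cdots\sigma_i^{(k-1)}\big).$$
For a word $\mathbf w$ with $j_-$ minus letters and $j_+$ plus letters, put
$$P(\mathbf w)=g(j_-\beta)-\sum_{k:\,\mathbf w_k=-}h(\mathbf w_{<k}),\qquad Q(\mathbf w)=g(j_+\beta)+\sum_{k:\,\mathbf w_k=+}h(\mathbf w_{<k}).$$

### A. Words with a negative exponent do not occur

**Proposition 1.** *Let $\alpha>b\beta$ and fix a field rule. With probability $1-o(1)$, the following holds for $X$ or for $-X$. No vertex of label $+1$ has a spin history beginning with a word with $P<0$. No vertex of label $-1$ has a spin history beginning with a word with $Q<0$.*

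*Proof.* Fix a regular pair satisfying (4) for $\gamma=0,\beta,\dots,m\beta$. Let $F_k=\{i:\sigma_i^{(k)}\ne X_i\}$. We first show by induction that every $F_k$ is thin with probability $1-o(1)$, with constants that may depend on $k$.

In round $k$, let $S$ be the union of $F_1,\dots,F_{k-1}$ and the set of weak vertices. Then $S$ is thin. On $S$ the fields are $O(L)$. Outside $S$ we have $f_i=X_i$ if $k\ge2$, and $f_i=0$ if $k=1$.

*Step 1: the sample is close to $X$.* This step follows [Ye20, Proposition 1]. By (R3), the exponent in (1) equals
$$\frac L{2n}\Big(\beta\bar t\,\langle\sigma,X\rangle^2+\mu\langle\sigma,\mathbf 1\rangle^2\Big)+O(n\sqrt L),\qquad\text{where }\mu=\beta\frac{a+b}2-\alpha<\beta\bar t .$$
Also $|\langle\sigma,X\rangle|+|\langle\sigma,\mathbf 1\rangle|\le n$. So the main term at $\sigma$ is smaller than at $X$ by at least
$$(\beta\bar t-\max(\mu,0))\,L\operatorname{dist}(\sigma,\pm X).$$
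Summing over at most $2^n$ configurations shows that $\operatorname{dist}(\sigma,\pm X)\le n/L^{1/3}$ with probability $1-o(1)$.

In round 1 the two signs are symmetric, and we condition on the sample being near $X$. In later rounds, the fields make each $\sigma$ near $-X$ at least $e^n$ times less likely than $-\sigma$. Hence $|F_k|\le n/L^{1/3}$ with probability $1-o(1)$.

*Step 2: $F_k$ is thin.* Suppose that $|F_k|\le n/L^{1/3}$, and let $K$ be a union of connected components of $G[F_k\setminus S]$. Each vertex of $K$ has margin at least $t_0L$. It has $O(1)$ neighbors in $F_k\setminus K$, since these lie in $S$. Correcting all spins in $K$ therefore increases the exponent in (1) by at least
$$2\beta\big(t_0L|K|-2e_G(K)-O(|K|)\big)-O(L|K||F_k|/n)\ \ge\ \beta t_0L|K|,$$
where we used (3). So a given set $K$ plays this role with probability at most $n^{-\beta t_0|K|}$.

Fix a nonempty set $Z$ disjoint from $S$. Consider the sets $K\supseteq Z$ of size $\ell$ whose components all meet $Z$. A breadth-first search from $Z$ encodes such a set by a choice of $\ell-|Z|$ among at most $CL\ell$ examined edges. So there are at most $(eCL)^\ell$ of them, and
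$$\Pr\big(Z\subseteq F_k,\ |F_k|\le n/L^{1/3}\big)\le\sum_{\ell\ge|Z|}(eCLn^{-\beta t_0})^\ell\le n^{-\beta t_0|Z|/2}.$$
For $|Z|=1$, Markov's inequality gives $|F_k\setminus S|\le n^{1-\beta t_0/4}$ with probability $1-o(1)$. Next take $|Z|$ to be a large constant. A union bound over the at most $n(CL)^{|Z|}$ subsets of neighborhoods shows that every vertex has $O(1)$ neighbors in $F_k\setminus S$. This completes the induction.

*Step 3: counting histories.* Suppose that $F_k$ is thin and $i\in F_k$. Correcting the spin at $i$ increases the exponent by $2\beta D_i+2X_if_i+O(1)$. So, given the past,
$$\Pr(i\in F_k,\ F_k\text{ thin})=O\big(e^{-2\beta D_i-2X_if_i}\big).$$
Multiply these bounds over the rounds in which $\mathbf w$ has a minus letter, and sum over the vertices of label $+1$ using (4). On the event that all $F_k$ are thin, the expected number of such vertices whose history begins with $\mathbf w$ is $O(Ln^{P(\mathbf w)})$. The same holds for label $-1$ with $Q$. There are finitely many words, so the proposition follows. ∎

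### B. Choosing the fields

**Lemma 4.** *There are constants $C_2$ and $T_{\min}$, depending only on $a$ and $b$, with the following property. If $T\ge T_{\min}$ and $m=\lceil2T-\frac14\log T+C_2\rceil+1$, then for some field rule every word of length $m$ has a prefix with $\min(P,Q)<0$.*

*Proof.* We derive $C_2$ assuming only that $T$ is large and $2T-\log T\le m\le2T$. The stated $m$ lies in this range for large $T$.

Put $\tau=-g'(\beta^*)\beta>0$. Taylor's theorem at $\beta^*$ gives a constant $C_1=C_1(a,b)\ge1$ such that
$$g(j\beta)\le\tau\big(T-j+C_1(T-j)^2/T\big)\qquad\text{for }0\le j\le2T.\tag{8}$$
For large $T$ we also have $g((\lfloor T\rfloor+1)\beta)<0$. This handles the words that begin with $\lfloor T\rfloor+1$ equal letters.

By symmetry, it remains to treat the words beginning with $l$ plus letters followed by a minus letter, where $1\le l\le T$. We may choose $h$ on the extensions of each such prefix separately. Let $r=m-l-1$ be the number of remaining letters, and let $\eta=1/(8C_1)$.

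*A random continuation.* Put $z_0=(1-\eta)(l-1)/r$. For large $T$,
$$\frac{l-1}{4T}\le z_0\le\min\Big(\frac{2(l-1)}T,\ 1-\frac\eta2\Big).$$
For $0\le k<r$, draw the next letter $\varepsilon_{k+1}\in\{\pm1\}$ with conditional mean $-z_k$, and put
$$z_{k+1}=z_k+\delta_k(\varepsilon_{k+1}+z_k),\qquad\delta_k=\frac{\mathbb 1[\,|z_k-z_0|\le\eta/4\,]}{2\rho_k},\qquad\rho_k=r-k+\frac8\eta .$$
This is a martingale with steps of size at most $\eta/8$. It stops once $|z_k-z_0|>\eta/4$, so $|z_k|<1$ throughout. Moreover,
$$\operatorname{Var}z_k\le\sum_{k'<k}\frac1{4\rho_{k'}^2}\le\frac1{4\rho_k}.$$
For the completed word, define $\Psi=(1-z_r)P+(1+z_r)Q$.

*Making $\Psi$ constant.* Let $\mathbf w$ be the word after $k<r$ steps. In $\mathbb E[\Psi\mid\mathbf w{+}]$, the coefficient of $h(\mathbf w)$ is $(1+z_k)(1+\delta_k)$. In $\mathbb E[\Psi\mid\mathbf w{-}]$ it is $-(1-z_k)(1+\delta_k)$. The two letters have probabilities $(1-z_k)/2$ and $(1+z_k)/2$, so these contributions cancel on average.

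Consequently, $\mathbb E[\Psi\mid\mathbf w]$ does not depend on the values of $h$ at $\mathbf w$ or at its extensions. Proceeding from short words to long ones, choose $h(\mathbf w)$ so that $\mathbb E[\Psi\mid\mathbf w{+}]=\mathbb E[\Psi\mid\mathbf w{-}]$. Then every continuation has the same value
$$\Psi=\mathbb E\big[(1-z_r)g(j_-\beta)+(1+z_r)g(j_+\beta)\big].$$
It suffices to show that this value is negative.

*Estimating $\Psi$.* Put $Y=j_+-j_-=l-1+\sum_k\varepsilon_k$, so that $j_\pm=(m\pm Y)/2$. By (8),
$$\Psi/\tau\le2T-m-\mathbb E[z_rY]+C_1\big(\mathbb EY^2+(2T-m)^2\big)/T.\tag{9}$$
We have $\mathbb EY=\eta(l-1)$ and
$$Y-\mathbb EY=\sum_{k<r}(\varepsilon_{k+1}+z_k)-\sum_{k<r}(z_k-z_0).$$
Each of the two sums has $L^2$ norm at most $\sqrt r$. Hence $\operatorname{Var}Y\le4r\le8T$.

By the martingale property and Chebyshev's inequality,
$$\operatorname{Cov}(z_r,\varepsilon_{k+1})=\mathbb E[\delta_k(1-z_k^2)]-\operatorname{Var}z_k\ \ge\ \frac{1-z_0^2}{2\rho_k}-\frac1{4\rho_k}-\frac{1+16/\eta^2}{8\rho_k^2}.$$
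Since $\sum_k1/\rho_k=\log T+O(1)$, summing over $k$ gives
$$\mathbb E[z_rY]\ge\eta z_0(l-1)+\Big(\frac14-\frac{z_0^2}2\Big)\log T-O(1).$$
Substitute these estimates and the bounds on $z_0$ into (9). For some $C_2=C_2(a,b)$,
$$\Psi/\tau\le2T-m-\tfrac14\log T+C_2+\frac{(l-1)^2}T\Big(\frac{2\log T}T-\frac\eta4+C_1\eta^2\Big).$$
The last bracket is negative for large $T$. So $\Psi<0$ for the stated $m$. ∎

*Proof of Theorem 2.* If $T\ge T_{\min}$, use the rule of Lemma 4 and ignore any additional samples. Label a vertex $-1$ if its history has a prefix with $P<0$, and $+1$ otherwise. By Proposition 1, the output is $\pm X$ with probability $1-o(1)$. Both the fields and the labels are read from a table whose size does not depend on $n$.

If $1\le T<T_{\min}$, use zero fields and Ye's theorem, enlarging $C_0$ so that $m\ge m^*$. ∎

## VII. Exact recovery is achievable when $T_m\beta>\beta^*$

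### A. Finding the sign of one score

Consider the following game about an unknown real number $s$. In round $k$ we choose a $1$-Lipschitz function $\Phi_k$, depending on the earlier replies, and receive a real reply $r_k$. The cost of the replies is
$$\operatorname{cost}(s)=\sum_k\big(|s-r_k|+\Phi_k(s)-\Phi_k(r_k)\big).$$
Every summand is nonnegative.

Call a triple $(\phi,u,v)$ *playable in $m$ rounds* if, for all real $P,Q$ with $(1-\phi)P+\phi Q\le0$, there is an $m$-round strategy under which every sequence of replies satisfies
$$\operatorname{cost}(s)\ge us+P\ \text{ for all }s,\qquad\text{or}\qquad\operatorname{cost}(s)\ge-vs+Q\ \text{ for all }s.$$

**Lemma 5.** *There is an $m$-round strategy under which every sequence of replies satisfies $\operatorname{cost}(s)\ge2T_ms$ for all $s$, or $\operatorname{cost}(s)\ge-2T_ms$ for all $s$. Its first function is $\Phi_1(r)=\lambda|r|$ for some $\lambda\in[0,1]$.*

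*Proof.* Triples of level $0$ are playable in zero rounds, because $P\le0$ or $Q\le0$. Suppose that all triples of level $j$ are playable in $j$ rounds. We show that the combination of two of them, at parameters $w_2\le w_1\le w_2+2$, is playable in $j+1$ rounds.

If $\phi=0$, then $u=0$ by (6) and $P\le0$, so there is nothing to prove. The case $\phi=1$ is symmetric. Otherwise (6) gives $u,v>0$ and $(1-\phi)u=\phi v$. With $s_0=Q/v$, we then have $P\le-us_0$. After translating scores and replies by $s_0$, it suffices to treat $P=Q=0$.

Put $\xi=u-u_1$ and $\zeta=v-v_2$. By (5) and Lemma 2(b),
$$2\phi_2\le\xi\le2,\qquad2(1-\phi_1)\le\zeta\le2 .$$
In particular, $\xi+\zeta\ge2$. Play the $1$-Lipschitz function
$$\Phi(r)=\max\{(\xi-1)r,\ (1-\zeta)r\}.$$
Suppose that the reply is $r\le0$, so that $\Phi(r)=(1-\zeta)r$. The cost $c(s)$ of this round satisfies, for all real $s$,
$$c(s)\ge(s-r)+(\xi-1)s-(1-\zeta)r=\xi s-(2-\zeta)r,$$
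$$c(s)\ge|s-r|+(1-\zeta)(s-r)\ge-(v-v_1)(s-r).$$
The last inequality holds because $1-\zeta+v-v_1=1-(v_1-v_2)\in[-1,1]$.

Continue with the strategy for $(\phi_1,u_1,v_1)$ and the offsets
$$P_1=(2-\zeta)r,\qquad Q_1=-(v-v_1)r .$$
These are allowed, since the formula for $v$ in (5) gives $(1-\phi_1)P_1+\phi_1Q_1=0$. The total cost is then at least $us$ for all $s$, or at least $-vs$ for all $s$. A reply $r>0$ is treated symmetrically, using the second triple.

By Lemma 2(c), the induction continues. By Lemma 2(d), the triple $(\frac12,2T_m,2T_m)$ is playable in $m$ rounds, with $\xi=\zeta\in[1,2]$ in the first round. Taking $P=Q=0$ proves the lemma. ∎

### B. Scores that charge each edge once

Changing an edge changes two margins, so using $M_i$ as the score would lose a factor of two. We avoid this by ignoring neighbors with small margins.

Let $\vartheta$ be the odd function that equals $0$ on $[0,t_0+2\epsilon]$, equals $1$ on $[t_0+3\epsilon,\infty)$, and is linear in between. For a regular pair, put
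$$\theta_j=\vartheta(M_j/L),\qquad\tilde M_i=\sum_jA_{ij}\theta_j .$$
Let the *score* $s_i$ be $\tilde M_i$ clipped to $[-L_0,L_0]$, where $L_0=\lceil t_0L\rceil$. By (R2), $|\tilde M_i-M_i|\le C$. Therefore
$$X_is_i\ge\min(D_i-C,\,L_0)\ge0,\tag{10}$$
and $s_i=L_0X_i$ unless $i$ is weak.

**Lemma 6.** *Let $(X,G)$ and $(X',G')$ be regular, with scores $s$ and $s'$, and put $d=d(G,G')$. Suppose that either*

*(i) $\operatorname{dist}(X,X')\le n/2$ and $d\le n\sqrt L$, or*

*(ii) $\operatorname{dist}(X,X')\le2n/L$.*

*Then $\|s-s'\|_1\le(1+O(L^{-1/2}))\,d$, uniformly over such pairs.*

*Proof.* In case (ii) we have $\|s-s'\|_1=O(n)$, which suffices if $d>n\sqrt L$. So it is enough to treat case (i).

Let $F=\{i:X_i\ne X_i'\}$. We claim that, for some constant $c'>0$,
$$\sum_{i\in F,\,j\notin F}A_{ij}X_iX_j\ge c'L|F| .$$
If $|F|\le\delta n$ for a small constant $\delta$, this follows from (R1) and (3). Otherwise, note that $\sum_{i\in F}X_i=0$, because both labelings are balanced. Replacing $A$ by $\mathbb E[A\mid X]$ therefore turns the sum into $\bar tL|F|(n-|F|)/n$. By (R3), the error is $O(n\sqrt L)$. This proves the claim.

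The same bound holds for $(X',G')$, and $X_i'X_j'=-X_iX_j$ across the cut. Adding the two bounds gives $2c'L|F|\le d$. Hence
$$\|M-M'\|_1\le2d+2CL|F|=O(d),\qquad\|\theta-\theta'\|_1=O(d/L).$$
Put $J=\{i:|M_i-M_i'|\ge\epsilon L\}$. Then $|J|=O(d/L)=O(n/\sqrt L)$, so (3) gives
$$e_G(J)+e_{G'}(J)=O(d/\sqrt L).$$

Put $B=\{i:s_i\ne s_i'\}$. We use two observations.

- If $i\in B\setminus J$, then the interval between $\tilde M_i$ and $\tilde M_i'$ meets $[-L_0,L_0]$. So $|M_i|$ and $|M_i'|$ are at most $(t_0+\epsilon)L+O(1)$. Thus $i$ is weak in $G$ and $\theta_i'=0$.
- If $j\notin J$ and $\theta_j\ne\theta_j'$, then $j$ is weak in $G$.

Now
$$\|s-s'\|_1\le\sum_{i\in B}\sum_jA_{ij}|\theta_j-\theta_j'|+\sum_{i\in B}\sum_j|A_{ij}-A_{ij}'|\,|\theta_j'| .$$
Consider the first sum. By the two observations and (R2), the vertices $i\in B\setminus J$ contribute at most $C\|\theta-\theta'\|_1$, and the vertices $i\in J$ contribute at most $4e_G(J)+2C|J|$.

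In the second sum, a changed edge contributes at most $1$, unless both endpoints lie in $B$ and have $\theta'\ne0$. In that case both endpoints lie in $J$. So the second sum is at most $d+e_G(J)+e_{G'}(J)$. ∎

### C. Proof of Theorem 1(i)

Choose $\beta'<\beta$ and $\gamma$ such that $\beta^*<\gamma<T_m\beta'$ and $g(\gamma)<0$. Each sample will be a vector $r$ of $n$ integers in $[-L_0,L_0]$.

*The ideal process.* Fix a regular pair satisfying (4) for this $\gamma$. Run the strategy of Lemma 5 independently at each vertex. In a round where vertex $i$ faces the function $\Phi$, it replies $r_i$ with probability proportional to
$$\exp\big(\beta'(\Phi(r_i)-|s_i-r_i|)\big).$$
Considering the integer nearest to $s_i$ shows that the normalizing constant is at least $e^{\beta'(\Phi(s_i)-1)}$. So a sequence of replies has probability $O(e^{-\beta'\operatorname{cost}(s_i)})$.

Label the vertex $-1$ if the first alternative of Lemma 5 holds, and $+1$ otherwise. A wrong label implies $\operatorname{cost}(s_i)\ge2T_mX_is_i$. There are $O(L^m)$ reply sequences. By (4) and (10), the expected number of errors is at most
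$$O(L^m)\sum_ie^{-2\gamma X_is_i}=O(L^{m+1})\big(n^{g(\gamma)}+n^{1-\gamma/\beta^*}\big)=o(1).$$

Let $\hat X$ be the sign vector of the first replies, with zeros assigned $+1$. For a vertex that is not weak, a wrong sign costs at least $L_0$ in round 1. Hence $\operatorname{dist}(\hat X,X)\le n/L$ with probability $1-o(1)$.

It remains to realize this process, for $X$ or for $-X$, by Hamiltonians satisfying (2). It suffices to define a $\beta$-Lipschitz function $H(\cdot,r)$ on a subset $\mathcal D$ of graphs. The formula
$$G\mapsto\min_{G'\in\mathcal D}\big(H(G',r)+\beta\,d(G,G')\big)$$
then extends it to all graphs with the same constant. If $\mathcal D$ is empty, take $H=0$.

*Round 1.* For a regular pair, put
$$\ell(s,r)=\sum_i\big(\Phi_1(r_i)-|s_i-r_i|\big),\qquad\Lambda(s)=\sum_i\Phi_1(s_i),$$
$$H(G,r)=\log\Big(e^{\beta'\ell(s,r)}+e^{\beta'\ell(-s,r)}+e^{\beta'(\Lambda(s)-n\sqrt L)}\Big).\tag{11}$$
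This is invariant under $X\mapsto-X$. When comparing two regular pairs, we may therefore assume that $\operatorname{dist}(X,X')\le n/2$.

If $d\le n\sqrt L$, Lemma 6(i) shows that each exponent in (11) changes by at most $\beta d$ for large $n$. In particular, taking $d=0$ shows that $H$ depends only on $G$ and $r$.

If $d>n\sqrt L$, we use $\ell(\pm s,r)\le\Lambda(s)$, which gives
$$-\beta'n\sqrt L\le H(G,r)-\beta'\Lambda(s)\le\log3 .$$
By (R2), $\Lambda(s)=n\Phi_1(L_0)+o(n)$. So $H$ changes by at most $\beta'n\sqrt L+o(n)\le\beta d$.

Summed over $r$, the first two terms in (11) have equal mass, at least $e^{\beta'(\Lambda(s)-n)}$. The third has mass $(2L_0+1)^ne^{\beta'(\Lambda(s)-n\sqrt L)}$, which is negligible in comparison. Up to $o(1)$ in total variation, the first sample is therefore that of the ideal process for $X$ or for $-X$. Replace $X$ by $-X$ if necessary.

*Later rounds.* Let $\Phi^{(i)}$ be the function that the strategy prescribes at vertex $i$. On the regular pairs with $\operatorname{dist}(X,\hat X)\le n/L$, put
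$$H(G,r)=\beta'\sum_i\big(\Phi^{(i)}(r_i)-|s_i-r_i|\big).$$
By Lemma 6(ii), this is well defined and $\beta$-Lipschitz. With probability $1-o(1)$ the true pair lies in this domain, and then these rounds follow the ideal process exactly. ∎

## VIII. Every Gibbs scheme fails when $T_m\beta<\beta^*$

### A. A direct product theorem

**Proposition 2.** *Fix $m$. Let the even integer $N$ and the real number $\kappa$ tend to infinity with $\liminf(\log N)/\kappa>T_m$. Let $x$ be uniform on the balanced vectors of $\{\pm1\}^N$. Draw $m$ samples in turn, each from a law $W(\omega\mid x)=e^{H(x,\omega)}/Z(x)$ on a finite set. The set and the function $H$ may depend on the earlier samples. Assume that*
$$|H(x,\omega)-H(x',\omega)|\le\kappa\operatorname{dist}(x,x')$$
*for all $\omega$ and all balanced $x,x'$. Then every decoder outputs $x$ with probability $o(1)$.*

For sequences of finitely valued random variables $I$ and $V$, write $\operatorname{ent}(I\mid V)\ge\gamma$ if the following holds. For every $\delta>0$ and all lists $\mathcal S(V)$ of size at most $e^{(\gamma-\delta)\kappa}$, we have $\Pr(I\in\mathcal S(V))\to0$. We use three rules.

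- **(E1)** The bound survives conditioning on an event whose probability is bounded away from zero.
- **(E2)** It survives replacing $V$ by a function of $V$. It also survives adding to $V$ a variable that is conditionally independent of $I$ given $V$.
- **(E3)** If $\operatorname{ent}(I\mid V)\ge\gamma$ and $\operatorname{ent}(I'\mid I,V)\ge\gamma'$, then $\operatorname{ent}(I,I'\mid V)\ge\gamma+\gamma'$.

Rule (E1) is immediate. So is (E2), since the best list consists of the most likely values. For (E3), take a list of at most $e^{(\gamma+\gamma'-2\delta)\kappa}$ pairs. At most $e^{(\gamma-\delta)\kappa}$ first coordinates have more than $e^{(\gamma'-\delta)\kappa}$ partners in it. Apply the first hypothesis to these coordinates and the second hypothesis to the remaining pairs.

Say that $(p,q)$ is *above* $\mathcal C_j$ if $(p-\eta,q-\eta)\in\mathcal C_j$ for some $\eta>0$. By Lemma 2, these points form an open symmetric subset of $(0,\infty)^2$. By Definition 4 and openness, if $(p,q)$ is above $\mathcal C_{j+1}$, then there are $\xi,\zeta$ with
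$$\xi+\zeta>2,\qquad(p,q-\zeta)\text{ and }(q,p-\xi)\text{ both above }\mathcal C_j.\tag{12}$$

*Proof of Proposition 2.* Suppose that a decoder, which we may take to be deterministic, succeeds with probability at least $\varepsilon>0$ along a subsequence. We pass to further subsequences freely.

Let $\Omega_t$ denote the first $t$ samples. Call $(x,\Omega_t)$ *promising* if the conditional probability of success given this pair is at least $\varepsilon2^{-t-1}$. From a promising pair, the next sample produces a promising pair with probability at least $\varepsilon2^{-t-2}$.

For a tuple $\mathbf i=(i_1,\dots,i_k)$ of distinct coordinates, let $x\oplus\mathbf i$ be $x$ with those coordinates flipped. For $J\subseteq[k]$, let $\mathbf i_J$ be the corresponding subtuple. For numbers $p_e$, write $p(J)=\sum_{e\in J}p_e$.

**Claim.** *For each $0\le t\le m$, there are a fixed $k\ge1$, fixed points $(p_e,q_e)_{e\in[k]}$ above $\mathcal C_{m-t}$, and a joint law of $(x,\Omega_t,\mathbf i)$ with the following properties. The pair $(x,\Omega_t)$ is always promising, and the $k$ entries of $\mathbf i$ are distinct. With $y=x\oplus\mathbf i$, for all $J\subseteq[k]$,*
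$$\operatorname{ent}(\mathbf i_J\mid x,\Omega_t)\ge p(J),\qquad\operatorname{ent}(\mathbf i_J\mid y,\Omega_t)\ge q(J).\tag{13}$$

The law in the claim is auxiliary and need not be the law of the actual experiment.

The claim for $t=m$ is contradictory. A promising pair is then one on which the decoder is correct, so $x$ is a function of $\Omega_m$. Hence $(y,\Omega_m)$ determines the set $\{i_1,\dots,i_k\}$. This confines $i_1$ to a list of size $k$, although $q_1>0$. It therefore suffices to prove the claim.

*Base case.* Take $k=1$ and $p_1=q_1$ strictly between $T_m$ and $\liminf(\log N)/\kappa$. Draw $x$ uniformly, and draw $i_1$ uniformly among its $+1$ coordinates. Given either $x$ or $y$, the index $i_1$ is uniform on at least $N/2$ values. Now condition on $x$ being promising. This has probability at least $\varepsilon/2$, so (E1) gives (13).

Assume the claim for some $t<m$.

*Step 1: doubling the tuple.* Draw a conditionally independent copy $\mathbf i'$ of $\mathbf i$ given $(y,\Omega_t)$, and put $x'=y\oplus\mathbf i'$. The joint law is invariant under exchanging $(x,\mathbf i)$ with $(x',\mathbf i')$. In particular, $x'$ is balanced.

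By (E2), $\operatorname{ent}(\mathbf i'_{J'}\mid x,\Omega_t,\mathbf i)\ge q(J')$ for all $J'\subseteq[k]$. Since every $q_e$ is positive, the $2k$ entries of $\mathbf j=(\mathbf i,\mathbf i')$ are distinct with probability $1-o(1)$. By (E2), (E3) and the symmetry,
$$\begin{aligned}\operatorname{ent}(\mathbf i_J,\mathbf i'_{J'}\mid x,\Omega_t)&\ge p(J)+q(J'),\\ \operatorname{ent}(\mathbf j\mid x',\Omega_t)&\ge\Sigma:=\sum_e(p_e+q_e).\end{aligned}\tag{14}$$

Let $W$ and $Z$ be the law and the partition function of round $t+1$, which are determined by $\Omega_t$. By symmetry, $Z(x')\le Z(x)$ with probability at least $\frac12$. Condition on this event and on the entries of $\mathbf j$ being distinct. By (E1), the bounds (14) persist. Now $x'=x\oplus\mathbf j$, and
$$W(\omega\mid x)\le e^{2k\kappa}\,W(\omega\mid x')\qquad\text{for all }\omega.\tag{15}$$

*Step 2: taking a sample.* Draw $\omega$ from $W(\cdot\mid x)$ conditioned on $(x,\Omega_{t+1})$ being promising, where $\Omega_{t+1}=(\Omega_t,\omega)$. This law depends only on $(x,\Omega_t)$. By (E2), the first bound in (14) therefore holds with $\Omega_{t+1}$ in place of $\Omega_t$.

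Put $V=(x',\Omega_{t+1})$. We show that
$$\operatorname{ent}(\mathbf j\mid V)\ge\Sigma-2k.\tag{16}$$
Let the lists $\mathcal S(V)$ have size at most $e^{(\Sigma-2k-2\delta)\kappa}$. Call a value of $\mathbf j$ *heavy* if its probability given $(x',\Omega_t)$ exceeds $e^{-(\Sigma-\delta)\kappa}$. There are at most $e^{(\Sigma-\delta)\kappa}$ heavy values, so by (14), $\mathbf j$ is heavy with probability $o(1)$.

By (15), the conditional law of $\omega$ is at most $O(1)\,e^{2k\kappa}W(\cdot\mid x')$. So the probability that $\mathbf j$ is not heavy and lies in $\mathcal S(V)$ is at most
$$O(1)\,e^{2k\kappa}\;\mathbb E\sum_\omega W(\omega\mid x')\,|\mathcal S(x',\Omega_t,\omega)|\,e^{-(\Sigma-\delta)\kappa}=O(e^{-\delta\kappa}).$$
This proves (16).

*Step 3: discarding predictable entries.* Apply (12) to each $(p_e,q_e)$. Assign the point $(p_e,q_e-\zeta_e)$ to the entry $i_e$, and the point $(q_e,p_e-\xi_e)$ to the entry $i'_e$. Denote these points by $(\tilde p_e,\tilde q_e)_{e\in[2k]}$. They are all above $\mathcal C_{m-t-1}$, and
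$$\operatorname{ent}(\mathbf j_J\mid x,\Omega_{t+1})\ge\tilde p(J)\ \text{ for all }J\subseteq[2k],\qquad\tilde q([2k])<\Sigma-2k.\tag{17}$$

Let $\pi(\mathbf j_J\mid V)$ be the conditional probability of the realized value of $\mathbf j_J$. Let $J^*$ be a subset of $[2k]$ that maximizes
$$\pi(\mathbf j_J\mid V)\,e^{\kappa\tilde q(J)},$$
with ties broken in a fixed order. The empty set gives the value $1$. So $J^*=[2k]$ confines $\mathbf j$ to a list of size at most $e^{\kappa\tilde q([2k])}$ determined by $V$. By (16) and (17), this has probability $o(1)$.

Along a subsequence, there is therefore a fixed proper subset $J_0$ such that the event $\mathcal E=\{J^*=J_0\}$ has probability bounded away from zero. On $\mathcal E$, maximality gives, for every $J$ disjoint from $J_0$,
$$\pi(\mathbf j_J\mid V,\mathbf j_{J_0})\le e^{-\kappa\tilde q(J)} .$$
Thus, for lists of size at most $e^{(\tilde q(J)-\delta)\kappa}$,
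$$\Pr\big(\mathcal E,\ \mathbf j_J\in\mathcal S(V,\mathbf j_{J_0})\big)\le e^{-\delta\kappa}.$$
After conditioning on $\mathcal E$, we obtain $\operatorname{ent}(\mathbf j_J\mid V,\mathbf j_{J_0})\ge\tilde q(J)$.

Keep the entries of $\mathbf j$ outside $J_0$, of which there is at least one. Flipping them in $x$ gives $x'\oplus\mathbf j_{J_0}$, which is a function of $(V,\mathbf j_{J_0})$. So (E2) gives the second bound in (13) at time $t+1$. The first bound follows from (17) and (E1). This proves the claim and the proposition. ∎

### B. Proof of Theorem 1(ii)

We reveal side information that reduces the problem to Proposition 2. Put
$$a'=\tfrac a2e^{-2\beta^*},\qquad b'=\tfrac b2e^{2\beta^*},\qquad t^*=a'-b'=-\tfrac12g'(\beta^*)>0,$$
and let $\Delta=\lfloor a'L\rfloor-\lfloor b'L\rfloor$.

Let $R$ be the set of the first $\lfloor n/L^2\rfloor$ vertices. Call $i\in R$ *pivotal* if it has no neighbor in $R$, exactly $\lfloor a'L\rfloor$ neighbors of label $X_i$, and exactly $\lfloor b'L\rfloor$ neighbors of label $-X_i$.

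A vertex of $R$ has a neighbor in $R$ with probability $O(1/L)$. So with probability $1-o(1)$, each label has at least $|R|/4$ isolated vertices in $G[R]$. Given $X$ and $G[R]$, these vertices are pivotal independently. By Stirling's formula, each is pivotal with probability $n^{-I+o(1)}$, where
$$I=a'\log\frac{2a'}a+b'\log\frac{2b'}b-a'-b'+\frac{a+b}2=1-2\beta^*t^* .$$
The last equality uses $g(\beta^*)=0$.

Since $T_m\beta<\beta^*$, we can fix $\nu$ with $2T_m\beta t^*<\nu<2\beta^*t^*$. Put $N=2\lfloor n^\nu\rfloor$. With probability $1-o(1)$, each label has at least $N/2$ pivotal vertices. On this event, choose uniformly a set $U$ consisting of $N/2$ pivotal vertices of each label.

For $i\in U$, let $\mathcal N_i^{X_i}$ be the neighborhood of $i$. Form a second set $\mathcal N_i^{-X_i}$ from it in two steps:

1. Remove $\Delta$ uniformly chosen neighbors of label $X_i$.
2. Add $\Delta$ uniformly chosen non-neighbors of label $-X_i$ from outside $R$.

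Reveal the set $U$, the labels outside $U$, the graph $G-U$, and all pairs $(\mathcal N_i^+,\mathcal N_i^-)$.

Each balanced $x\in\{\pm1\}^U$ completes this information to a labeling and a graph $G_x$, in which $i\in U$ has label $x_i$ and neighborhood $\mathcal N_i^{x_i}$. These are the only completions, and they are equally likely for three reasons.

- They have the same numbers of edges within and across communities, so they have the same SBM probability.
- They have the same number of pivotal vertices of each label, so $U$ is selected with the same probability.
- The probability of generating the second neighborhood of $i$ depends only on $x_i$, and each sign occurs $N/2$ times.

Thus $x=X|_U$ is uniform on the balanced vectors, given the side information.

Moreover, $d(G_x,G_{x'})=2\Delta\operatorname{dist}(x,x')$. By (2), every Gibbs scheme satisfies the hypothesis of Proposition 2 with $\kappa=2\beta_n\Delta$, and
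$$\frac{\log N}\kappa\to\frac\nu{2\beta t^*}>T_m .$$
An output equal to $\pm X$ determines $x$, because the labels outside $U$ fix the sign. Apply Proposition 2 to the most favorable value of the side information for each $n$. The probability of outputting $\pm X$ is $o(1)$. ∎

## IX. Future directions

Two restricted versions of the problem remain open. First, both of our schemes are adaptive. For independent samples from a single Gibbs measure, the best multiplier of $\beta$ lies between $\lfloor\frac{m+1}2\rfloor$ and $T_m$, and our results determine it only for $m=1$ and $m=3$. Second, pairwise Hamiltonians come within $O(1)$ samples of the optimum by Theorem 2. We do not know their exact threshold for general $m$.

## Appendix A. Proof of Lemma 1

Given $X$, the margin $D_i$ is the difference of independent $\mathrm{Binom}(\frac n2-1,\frac{aL}n)$ and $\mathrm{Binom}(\frac n2,\frac{bL}n)$ variables. Hence, for fixed $\gamma\ge0$,
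$$\mathbb Ee^{-2\gamma D_i}=(1+o(1))\,n^{g(\gamma)-1}.$$
Markov's inequality gives (4). It also gives
$$\Pr\big(D_i\le tL+O(1)\big)=O\big(n^{g(\gamma)-1+2\gamma t}\big).\tag{18}$$

For (R1), take $\gamma$ with $g(\gamma)<0$, take $t=c$ small, and use a union bound over $i$. The degree bound follows from the Chernoff bound.

For (R2), take $t=t_0+4\epsilon<\bar t$. Since $g'(0)=-2\bar t$, a small $\gamma>0$ makes the exponent in (18) equal to some $-c_1<0$. By Markov's inequality, there are at most $n^{1-c_1/2}$ weak vertices with probability $1-o(1)$.

Now fix distinct vertices $i,j_1,\dots,j_z$. Compute the margins of $j_1,\dots,j_z$ without the edges among these $z+1$ vertices. This changes each margin by at most $z$. The modified margins are independent of each other and of the omitted edges, and they still satisfy (18). So the probability that some vertex has $z$ weak neighbors is $O(n(aL)^zn^{-c_1z})$. This is $o(1)$ for fixed $z>1/c_1$.

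Finally, [LR15, Theorem 5.2] and [HWX16, Theorem 5] show that for each $r>0$ there is a $C$ with
$$\Pr\big(\|A-\mathbb E[A\mid X]\|\le C\sqrt L\big)\ge1-n^{-r}.$$
This gives (R3). ∎

## References

[ABH16] E. Abbe, A. S. Bandeira, and G. Hall. Exact recovery in the stochastic block model. *IEEE Transactions on Information Theory*, 62(1):471–487, 2016.

[BRS19] Q. Berthet, P. Rigollet, and P. Srivastava. Exact recovery in the Ising blockmodel. *The Annals of Statistics*, 47(4):1805–1834, 2019.

[DDR20] J. Dong, D. Durfee, and R. Rogers. Optimal differential privacy composition for exponential mechanisms and the cost of adaptivity. arXiv:1909.13830, version of June 2020.

[DR19] D. Durfee and R. Rogers. Practical differentially private top-$k$ selection with pay-what-you-get composition. In *NeurIPS*, 2019.

[GPW17] M. Göös, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. In *FOCS*, 2017.

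[HWX16] B. Hajek, Y. Wu, and J. Xu. Achieving exact cluster recovery threshold via semidefinite programming. *IEEE Transactions on Information Theory*, 62(5):2788–2797, 2016.

[KNRS13] S. P. Kasiviswanathan, K. Nissim, S. Raskhodnikova, and A. Smith. Analyzing graphs with node differential privacy. In *TCC*, 2013.

[KZ26] O. Klopp and I. Zadik. Node-private community detection in stochastic block models. arXiv:2604.09078, 2026.

[LR15] J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *The Annals of Statistics*, 43(1):215–237, 2015.

[McS34] E. J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40:837–842, 1934.

[MNS16] E. Mossel, J. Neeman, and A. Sly. Consistency thresholds for the planted bisection model. *Electronic Journal of Probability*, 21, 2016.

[MT07] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

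[SNJ23] T. Steinke, M. Nasr, and M. Jagielski. Privacy auditing with one (1) training run. In *NeurIPS*, 2023.

[SNVT22] M. Seif, D. Nguyen, A. Vullikanti, and R. Tandon. Differentially private community detection for stochastic block models. In *ICML*, 2022.

[Ye20] M. Ye. Exact recovery and sharp thresholds of Stochastic Ising Block Model. arXiv:2004.05944, 2020.

[ZY98] Z. Zhang and R. W. Yeung. On characterization of entropy function via information inequalities. *IEEE Transactions on Information Theory*, 44(4):1440–1452, 1998.

[ZYH21] F. Zhao, M. Ye, and S.-L. Huang. Exact recovery of stochastic block model by Ising model. *Entropy*, 23(1):65, 2021.
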